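\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[text={6.5in,9in},centering]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{de}[thm]{Definition}
\newtheorem{re}[thm]{Remark}

\begin{document}

\title{A Short Proof of Positive Recurrence under Markovian Switching of Mutation Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The two-type replicator-mutator dynamic is bistable below a critical mutation rate and has a single equilibrium above it. Vlasic let a two-state Markov chain switch the mutation rate across this value, and used a sequence of Lyapunov functions to obtain positive recurrence for unequal payoffs and suitable switching rates. A short proof is given here, valid for unequal payoffs and all positive switching rates. One long stay at the high mutation rate, followed by one long stay at the low rate, forces every trajectory through any prescribed point of the invariant interval, and the wait for such a pair of stays has finite mean. For equal payoffs and a start away from the symmetric equilibrium, the process keeps returning to the points of its invariant interval exactly when the average mutation rate is at most the critical one.
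\end{abstract}

\section{Introduction}

Nowak, Komarova, and Niyogi \cite{NKN} used the replicator-mutator dynamic to study the evolution of language, and it has since served as a model of behavior and decision making in networks. With two types, its phase portrait changes at a critical mutation rate \cite{KL,PCL}. Below this rate there are three equilibria $a_1<a_2<a_3$, and above it there is one, $\hat a$.

To model a changing environment, Vlasic \cite{V} switched between a subcritical and a supercritical mutation rate according to a Markov chain. His main result \cite[Theorem 3.19]{V} concerns off-diagonal payoffs $b_2>b_1$. It states that the process is positive recurrent, provided the switching rates make $(a_2,a_3)$ transient. The proof cuts the unit interval at the equilibria, builds Lyapunov functions for the pieces, and invokes a transience criterion of Meyn and Tweedie.

Here the unit interval is treated in one piece. Flows on a line preserve order, so a long stay at the high mutation rate brings all initial conditions close to $\hat a$ at once. A long stay at the low rate then brings them all close to $a_1$, and on the way they pass through any prescribed point between. Positive recurrence is thus reduced to the mean of a geometric waiting time. For $b_2>b_1$ and arbitrary positive switching rates, Theorem \ref{main} and Corollary \ref{trans} contain Theorems 3.10, 3.12, and 3.19 of \cite{V}. They also rule out the second recurrent interval asserted in \cite[Proposition 3.17]{V}. Equal payoffs, the subject of \cite[Theorem 3.21]{V}, are treated in Section \ref{equal}. None of the results on the switched process in \cite{V} is used.

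The closest general theory is that of Bena\"im, Le Borgne, Malrieu, and Zitt \cite[Propositions 3.12 and 3.14, Corollary 3.15]{BLMZ}. It gives absorption in the accessible set of a switched system and returns to neighborhoods of its points, and recurrence for all rates could also be extracted from it. That route requires an estimate for the probability of shadowing a controlled trajectory, and a finite cover of the state space with a control for each member. In the proof below one pattern of switches serves every initial condition and the target is hit exactly, so neither step is needed. Ratanov \cite{R} describes the same absorption for a double-well potential with additive telegraph noise, and finds mean passage times by solving differential equations.

Lastly, the ingredients of the argument are classical. Pushing a whole interval to one side of a point by random monotone maps is the splitting idea of Dubins and Freedman \cite{DF}. Long holding times are a standard way to approach an equilibrium of a switched system; see, for instance, \cite[Section 4.6]{HS}. The contribution of this paper is the short proof obtained by combining the two.

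\subsection{Preliminary on Markov Chains}

Let $r(t)$ be a right-continuous Markov chain on $\{1,2\}$ with transition rates $q_{12},q_{21}>0$. Its stationary probabilities are $\pi_1=q_{21}/(q_{12}+q_{21})$ and $\pi_2=1-\pi_1$. A \emph{stay} is a maximal time interval on which $r$ is constant. The lengths of the stays are independent and exponential, with parameter $q_{12}$ in state 1 and $q_{21}$ in state 2.

The process of interest will be a pair $Y(t)=(x(t),r(t))$ in $[0,1]\times\{1,2\}$. Write $P_{x_0,i}$ and $E_{x_0,i}$ for probability and expectation when $Y(0)=(x_0,i)$.

\begin{de}
The process is \emph{regular} if, started with $0<x_0<1$, it never reaches $x=0$ or $x=1$. A regular process is \emph{positive recurrent} with respect to a set $U$ if $\inf\{t>0:Y(t)\in U\}$ has finite mean for every initial condition. It is \emph{transient} in $A\subset[0,1]$ if, for every initial condition, almost surely $x(t)\notin A$ for all large $t$.
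\end{de}

Definition 1.2 of \cite{V} asks only that the hitting time be almost surely finite, so the finite mean required here is a stronger property.

\section{Results}

\subsection{Replicator-Mutator Dynamic}

Let $x$ be the frequency of the first type, let $b_1,b_2\in[0,1)$ be the off-diagonal payoffs, and let $\mu\in[0,1]$ be the mutation rate. The deterministic dynamic is
\[
\dot x=x\big[b_1+(1-b_1)x\big](1-\mu-x)+(1-x)\big[1-(1-b_2)x\big](\mu-x).
\]
Fix two rates $\mu_1<\mu_2$, and call the corresponding right-hand sides $F_1$ and $F_2$. With $y=x-\frac12$, $\beta=2-b_1-b_2\in(0,2]$, and $\delta=b_2-b_1$,
\begin{equation}\label{F}
F_i(x)=\big(\tfrac14-y^2\big)\Big(\beta y-\delta\big(\tfrac12-\mu_i\big)\Big)-2\mu_i y .
\end{equation}
In particular $F_i(0)=\mu_i=-F_i(1)$. The substitution $x\mapsto1-x$ exchanges the roles of $b_1$ and $b_2$.

As in \cite{V}, it is assumed throughout that $\mu_1<\mu_c<\mu_2$, where $\mu_c$ is the bifurcation point. This means that in $[0,1]$ the cubic $F_1$ has three zeros $a_1<a_2<a_3$, while $F_2$ has exactly one zero $\hat a$. Consequently
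\begin{equation}\label{signs}
F_1<0\ \text{ on }(a_1,a_2),\qquad F_2>0\ \text{ on }[0,\hat a),\qquad F_2<0\ \text{ on }(\hat a,1].
\end{equation}
The position of $\hat a$ is taken as known in \cite[Section 2.1]{V}. It is verified here for completeness.

\begin{lemma}\label{order}
If $b_2>b_1$, then $a_1<\hat a<a_2$.
\end{lemma}
\begin{proof}
Evaluating $F_1(x)=-\beta\prod_k(x-a_k)$ at $0$ and $1$ gives $\mu_1=\beta\prod_k a_k=\beta\prod_k(1-a_k)$. Hence $a_3\geq\frac12$, and $\mu_1^2=\beta^2\prod_k a_k(1-a_k)<\beta^2/64$, so $\mu_1<\frac14$. Then \eqref{F} gives $F_1(\frac12)<0$, and therefore $a_1<\frac12<a_2$. At $x=a_2$, the equation $F_1=0$ forces $2y\geq\beta y\geq\delta(\frac12-\mu_1)>\delta/4$. It follows that
\[
F_2-F_1=(\mu_2-\mu_1)\Big(\delta\big(\tfrac14-y^2\big)-2y\Big)
\]
is negative at $a_2$. It is positive at $a_1$, where $y<0$. Thus $F_2(a_1)>0>F_2(a_2)$.
\end{proof}

\subsection{Markovian Switching of the Mutation Parameter}

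The switched dynamic is
\begin{equation}\label{model}
\dot x(t)=F_{r(t)}\big(x(t)\big),\qquad Y(t)=\big(x(t),r(t)\big),
\end{equation}
with $x$ continuous. During a stay in state $i$, the frequency follows the flow $\phi_i^t$ of $F_i$. Solutions of a scalar equation cannot cross, so each map $\phi_i^t$ is increasing. By \eqref{signs}, as $t\to\infty$,
\begin{equation}\label{limits}
\phi_2^t(x)\to\hat a\ \text{ for }x\in[0,1],\qquad \phi_1^t(x)\to a_1\ \text{ for }x\in(a_1,a_2).
\end{equation}

\section{Long-Run Behavior}

\subsection{General Behavior}

Two observations hold for all payoffs. The first concerns only the vector fields, and the second only the chain.

\begin{lemma}\label{trap}
If $u<v$ and $F_i(u)\geq0\geq F_i(v)$ for $i=1,2$, then a path of \eqref{model} never leaves $(u,v)$ once it is there. The same holds for $[u,v]$.
\end{lemma}
\begin{proof}
A solution of $\dot x=F_i(x)$ cannot reach $u$ from the right. This follows from uniqueness if $F_i(u)=0$, and from the direction of motion if $F_i(u)>0$. Likewise it cannot reach $v$ from the left. A solution started at an endpoint is constant or enters $(u,v)$. Apply this to each stay in turn.
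\end{proof}

Taking $(u,v)=(0,1)$ shows that the process is well defined and regular.

Call a stay in state 2, together with the following stay in state 1, a \emph{cycle}. Given $T>0$, call a cycle \emph{long} if both of its stays last longer than $T$. Let $\sigma_n$ be the time at which the $n$th long cycle ends.

\begin{lemma}\label{wait}
For either initial state of the chain and every $n\geq1$,
\[
E[\sigma_n]\leq\frac1{q_{12}}+n\Big(\frac1{q_{12}}+\frac1{q_{21}}\Big)e^{(q_{12}+q_{21})T}.
\]
\end{lemma}
\begin{proof}
This is Wald's identity. The first cycle begins after a mean time of at most $1/q_{12}$. The cycles are independent and identically distributed, their lengths $\ell_k$ have mean $m=1/q_{12}+1/q_{21}$, and each is long with probability $p=e^{-(q_{12}+q_{21})T}$. The index $N$ of the $n$th long cycle has mean $n/p$. The event $\{N\geq k\}$ depends only on the first $k-1$ cycles, so $E\sum_{k\leq N}\ell_k=m\sum_kP(N\geq k)=nm/p$.
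\end{proof}

\subsection{The Inequality Case}

The main theorem is stated for $b_2>b_1$, and the opposite inequality is recorded as a corollary. Put $\tau_{c,j}=\inf\{t>0:Y(t)=(c,j)\}$.

\begin{thm}\label{main}
Let $b_2>b_1$, and let $q_{12},q_{21}>0$ be arbitrary. The dynamic \eqref{model} never leaves $J=(a_1,\hat a)$ once it is there. For every $c\in J$ and $j\in\{1,2\}$,
\[
\sup_{x_0\in[0,1],\ i\in\{1,2\}}E_{x_0,i}[\tau_{c,j}]<\infty,
\]
and from every initial condition $Y$ almost surely visits $(c,j)$ at arbitrarily large times. In particular, the process is positive recurrent with respect to every nonempty subset of $J\times\{1,2\}$.
\end{thm}
\begin{proof}
Since $a_1<\hat a<a_2$, both fields are nonnegative at $a_1$ and nonpositive at $\hat a$. So $J$ is invariant by Lemma \ref{trap}.

Fix $c\in J$ and $d\in(\hat a,a_2)$. By \eqref{limits} there is a $T$ such that
\[
c<\phi_2^t(0)<\phi_2^t(1)<d\quad\text{and}\quad\phi_1^t(d)<c\qquad\text{for all }t\geq T.
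\]
Consider a long cycle for this $T$. The flows preserve order, so wherever the cycle starts, its first stay ends with $x\in(c,d)$ and its second ends with $x<c$. Hence $x$ passes through $c$ during the second stay: every long cycle contains a visit to $(c,1)$.

Between the end of one long cycle and the end of the first stay of the next long cycle, $x$ goes from below $c$ to above $c$. At the last time $s$ in this period with $x(s)=c$, the right derivative $F_{r(s)}(c)$ is nonnegative. As $F_1(c)<0$, this is a visit to $(c,2)$.

Thus $\tau_{c,j}\leq\sigma_j$ for $j=1,2$, and both points are visited between any $\sigma_n$ and $\sigma_{n+1}$. Lemma \ref{wait} finishes the proof.
\end{proof}

After time $\sigma_1$ the path lies in $J$, which gives the transience statements of \cite[Theorem 3.12, Corollary 3.13]{V} for all rates.

\begin{cor}\label{trans}
If $b_2>b_1$, then for all $q_{12},q_{21}>0$ the process is transient in $[0,1]\setminus J$, and in particular in $(a_2,a_3)$. The last exit time from $[0,1]\setminus J$ has a mean that is bounded over all initial conditions.
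\end{cor}

\begin{re}\label{correction}
Proposition 3.17 of \cite{V} asserts that for $b_2>b_1$ and certain rates the process is recurrent in a subinterval of $(a_2,a_3)$. Corollary \ref{trans} shows that this cannot happen. The drift inequality used there holds only on an interval bounded away from $a_2$. It controls the time needed to leave that interval, but does not prevent an exit through the left endpoint.
\end{re}

Positive recurrence is sometimes understood to include an invariant probability measure. Since single points are hit, the standard regeneration argument \cite[Chapter VI]{A} supplies one.

\begin{cor}\label{measure}
If $b_2>b_1$, the process has a unique invariant probability measure $\nu$, and $\nu(J\times\{1,2\})=1$. For every bounded measurable $f$ and every initial condition, $t^{-1}\int_0^tf(Y(s))\,ds\to\nu(f)$ almost surely.
\end{cor}
\begin{proof}
Fix $c\in J$. The point $(c,1)$ is visited at most once per stay, because $F_1(c)<0$. By the strong Markov property and Theorem \ref{main}, the pieces of path between successive visits are independent and identically distributed, with finite mean length. The law of large numbers gives the stated convergence, with
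\[
\nu(f)=\frac{1}{E_{c,1}[\tau_{c,1}]}\,E_{c,1}\int_0^{\tau_{c,1}}f\big(Y(s)\big)\,ds .
\]
This measure is carried by $J\times\{1,2\}$, since $J$ is invariant. Taking expectations gives $t^{-1}\int_0^tP_sf\,ds\to\nu(f)$ pointwise, where $P_s$ is the transition semigroup. Replacing $f$ by $P_hf$ does not change the limit, so $\nu$ is invariant. Integrating the same limit against any invariant probability measure shows that it equals $\nu$.
\end{proof}

The substitution $x\mapsto1-x$ settles the other inequality.

\begin{cor}
If $b_2<b_1$, then Theorem \ref{main} and Corollaries \ref{trans} and \ref{measure} hold with $J=(\hat a,a_3)$, and with $(a_1,a_2)$ in place of $(a_2,a_3)$.
\end{cor}

\subsection{The Case of Equality}\label{equal}

When $b_1=b_2$, equation \eqref{F} becomes
\[
F_i(x)=y(\lambda_i-\beta y^2),\qquad \lambda_i=2(\mu_c-\mu_i),\qquad \mu_c=\beta/8,
\]
with $\lambda_1>0>\lambda_2$. Now $\hat a=a_2=\frac12$ is an equilibrium of both fields, and no path crosses it. Write $\bar\mu=\pi_1\mu_1+\pi_2\mu_2$.

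Part (i) below is \cite[Theorem 3.21]{V}, with recurrence meaning that the subinterval is hit, as in the definition given there. The proof in \cite{V} appeals to the stronger property of returning to a compact part of the subinterval. Parts (ii) and (iii) show that this property holds exactly when $\bar\mu\leq\mu_c$. The same threshold governs the invariant measures of the switched pitchfork in Hurth and Kuehn \cite[Theorem 3.1]{HK}. The function $V$ used for (ii) is the usual scale function; compare \cite[Theorem 3.3]{R}.

\begin{thm}\label{eq}
Let $b_1=b_2$ and $x_0\neq\frac12$. Put $J=(a_1,\frac12)$ if $x_0<\frac12$, and $J=(\frac12,a_3)$ otherwise.
\begin{enumerate}
\item[(i)] For all $q_{12},q_{21}>0$, the path enters $J$ after a time of finite mean and never leaves it.
\item[(ii)] If $\bar\mu\leq\mu_c$, each $c\in J$ is almost surely visited at arbitrarily large times.
\item[(iii)] If $\bar\mu>\mu_c$, then $x(t)\to\frac12$ almost surely.
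\end{enumerate}
\end{thm}
\begin{proof}
By symmetry take $x_0<\frac12$. By Lemma \ref{trap} the path remains in $[0,\frac12)$, and $J$ is invariant. Since $\phi_2^t(0)\to\frac12$, for any $c<\frac12$ every sufficiently long stay in state 2 ends in $(c,\frac12)$. Lemma \ref{wait} now gives (i), and also $\limsup_{t\to\infty}x(t)=\frac12$ almost surely.

For (iii), note that $|y(t)|\leq|y(0)|\exp\int_0^t\lambda_{r(s)}\,ds$, while $t^{-1}\int_0^t\lambda_{r(s)}\,ds\to2(\mu_c-\bar\mu)<0$ almost surely.

For (ii), the Markov property at integer times shows that it is enough to hit $c$ almost surely from every $x_0\in[0,\frac12)$. If $x_0\leq c$, this follows from $\limsup x(t)=\frac12$. Suppose $x_0>c$. On $[c,\frac12)$, where $F_1<0<F_2$, define
\[
D(x)=\exp\int_c^x\Big(\frac{q_{12}}{F_1}+\frac{q_{21}}{F_2}\Big),\qquad
V(x,1)=\int_c^x\frac{q_{12}D}{|F_1|},\qquad V(x,2)=V(x,1)+D(x).
\]
Then $F_1V'(x,1)=-q_{12}D$ and $F_2V'(x,2)=q_{21}D$. Hence $LV=0$ for the generator
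\[
LV(x,i)=F_i(x)V'(x,i)+q_{ij}\big[V(x,j)-V(x,i)\big],\qquad j=3-i.
\]
As $x\uparrow\frac12$, the integrand defining $D$ is $\gamma/y+O(1)$, where $y<0$ and
\[
\gamma=\frac{q_{12}}{\lambda_1}+\frac{q_{21}}{\lambda_2}=\frac{2(q_{12}+q_{21})(\mu_c-\bar\mu)}{\lambda_1\lambda_2}\leq0 .
\]
So $D$ is bounded below by a positive constant. As $1/|F_1|$ is not integrable at $\frac12$, it follows that $V(x,i)\to\infty$.

Let $\tau$ be the hitting time of $c$. Since $|y(t)|\geq|y(0)|e^{-Ct}$ for a constant $C$, the process $V(Y(t\wedge\tau))$ is bounded on bounded time intervals. By Dynkin's formula it is a nonnegative martingale, so its paths are almost surely bounded. On $\{\tau=\infty\}$ they are almost surely unbounded, because $\limsup x(t)=\frac12$. Therefore $\tau<\infty$ almost surely.
\end{proof}

\section{Conclusions}

For unequal payoffs and mutation rates on opposite sides of the bifurcation point, positive recurrence follows from the order of the equilibria and the occurrence of two consecutive long stays. Neither the initial condition nor the positive switching rates affect the interval in which the population settles. The rates do affect how long this takes. The bound in Lemma \ref{wait} is exponential in $q_{12}+q_{21}$, which leaves room for the long spells near $a_3$ seen in the simulations of \cite{V}. For equal payoffs the initial condition selects a side of $\frac12$, and the average mutation rate decides whether the population keeps fluctuating on that side or converges to $\frac12$.

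\end{document}
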